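# The Resolution of Separation-Based Metrics for Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The s/c-metric of Wahl and Runge compares two causal graphs through all their separation statements up to an order $K$. We ask how many graphs on $N$ nodes it can tell apart at a given precision $\varepsilon$. We show that the largest family of directed acyclic graphs (DAGs) at pairwise distance greater than $\varepsilon$ has size $\exp\Theta(N^2\log^2\mu/\mu)$, where $\mu=2+\varepsilon K$. This holds uniformly over all orders $K$ and all small $\varepsilon$. At fixed precision, comparing more statements therefore distinguishes fewer graphs: $\exp\Theta(N^2)$ for marginal statements, but only $\exp\Theta(N\log^2N)$ for the full metric. As consequences, we determine up to constant factors how many edges are needed to approximate an arbitrary DAG, and how many independence tests are needed to learn one to a fixed accuracy.

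## 1 INTRODUCTION

Causal discovery from conditional independence aims at the separation statements of an unknown graph. Wahl and Runge (2024) therefore proposed to score an estimated graph by the fraction of these statements that it gets wrong. Their *s/c-metric* computes this fraction for each size of the conditioning set and averages over the sizes $0,\dots,K$. With all sizes included, it vanishes only on Markov equivalent graphs. They present it as the most complete separation-based comparison, and introduce *separation distances* as a scalable alternative.

In an evaluation, however, a distance is read with finite precision. This is unavoidable when it is estimated by sampling statements. What matters then is how many graphs the metric keeps apart by more than some $\varepsilon$. The logarithm of this number is the metric entropy, which we call the *resolution*. It measures how much information about the true graph a method must acquire to guarantee a good score. We are not aware of earlier work on this quantity for the s/c-metric.

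**Contributions** We determine the resolution for DAGs up to an absolute constant, simultaneously in $N$, $K$ and $\varepsilon$ (Theorem 4.1). The proof has two parts.

- **A packing construction** gives DAGs that carry more information than their local connection probabilities reveal. Each of the relevant edges matters only on a rare event, and the rest of the graph amplifies these events until they affect a constant fraction of all statements.
- **An order-by-order approximation** shows that $O(N^2\log k/k)$ edges account for almost all statements of order about $k$. The logarithm is $\log k$ rather than $\log N$, which is needed for a sharp result at low orders.

For the full metric at fixed precision, the answer is the same for maximal ancestral graphs (MAGs). All proofs are in the supplementary materials.

## 2 NOTATION

All graphs have the same set $\mathcal V$ of $N$ nodes. They may contain directed and bidirected edges, with at most one edge per pair. Subgraphs keep all nodes. Each end of an edge carries a *mark*, which is a tail or an arrowhead.

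An inner occurrence of a node on a walk is a *collider* if both adjacent marks are arrowheads. A walk is *open* given $\mathcal S$ if its colliders lie in $\mathcal S$ and its other inner nodes do not. We use the standard fact that $X,Y\notin\mathcal S$ are $d$-connected, or $m$-connected, given $\mathcal S$ exactly when an open walk joins them (Shachter, 1998; Koster, 2002). We set $\iota_{\mathcal G}(X,Y,\mathcal S)=1$ in this case and $0$ otherwise.

Let $d^j(\mathcal G,\mathcal H)$ be the fraction of triples $(X,Y,\mathcal S)$ with $|\mathcal S|=j$ on which $\iota_{\mathcal G}\ne\iota_{\mathcal H}$. The s/c-metric up to order $K$ is
$$d^{\le K}(\mathcal G,\mathcal H)=\frac1{K+1}\sum_{j=0}^K d^j(\mathcal G,\mathcal H).$$
It satisfies the triangle inequality. The *full* metric is the case $K=N-2$.

We also use the following conventions.

- Given $X$ and $Y$, the law $\mathbb P_p$ puts each other node into $\mathcal S$ independently with probability $p$.
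- $\Delta_p(\mathcal G,\mathcal H)$ is the probability that $\iota_{\mathcal G}\neq\iota_{\mathcal H}$ when the pair $X,Y$ is uniform and $\mathcal S\sim\mathbb P_p$.
- $\rho(\omega,\omega')$ is the fraction of positions in which two words differ.
- All implied constants are absolute.

**Definition 2.1.** The *resolution* $R_K(\varepsilon)$ of a class of graphs is the logarithm of the largest number of its members whose pairwise distances in $d^{\le K}$ exceed $\varepsilon$.

## 3 EXISTING BOUNDS

**Counting Graphs** There are at most $4^{\binom N2}$ graphs, so $R_K(\varepsilon)=O(N^2)$. The same order appears in the VC bound of Janzing et al. (2023) for DAGs as predictors of conditional independence. This bound does not depend on how statements are weighted. For several common distances it is attained.

**Example 1** Split the nodes evenly into sources and sinks, and allow any set of edges from sources to sinks. A greedy choice gives $\exp\Omega(N^2)$ such DAGs, any two of which differ on a quarter of the possible edges. A source and a sink are marginally connected exactly when they are adjacent, so $d^0\ge1/8$ throughout this family.

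The normalized structural Hamming distance (SHD) is also bounded below on the family. So is every symmetrized separation distance, since a pair that is adjacent in only one graph always incurs a penalty.

The example does not carry over to high orders. In a typical graph of this kind, a few conditioned sinks already connect most pairs of nodes.

**Example 2** Take a hub with $N/2$ children, and give every remaining node one of these children as its only parent. Two remaining nodes with different parents are connected exactly when the hub and both parents lie outside $\mathcal S$. Each choice of parent is thus visible at high orders and carries about $\log N$ bits.

This suggests that the full metric has resolution $N\log N$ at fixed precision. The true value is larger by another logarithm.

## 4 THE RESOLUTION OF THE S/C-METRIC

**Theorem 4.1.** *There are constants $\varepsilon_0>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $0\le K\le N-2$, $0<\varepsilon\le\varepsilon_0$ and $\mu=2+\varepsilon K$. Then the resolution of the class of DAGs is*
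$$R_K(\varepsilon)=\Theta\!\left(\frac{N^2\log^2\mu}{\mu}\right).$$
*For MAGs, the lower bound always holds, and the upper bound holds if $\varepsilon K\ge N^{1/4}$.*

In particular, for $2/N\le\varepsilon\le\varepsilon_0$ the full metric has resolution $\Theta\big(N\log^2(\varepsilon N)/\varepsilon\big)$ on DAGs.

**Remark 4.2.** Only the product $\varepsilon K$ enters the formula. An error of $\varepsilon$ allows about $\varepsilon K$ orders to be ignored completely, and the lowest order that cannot be ignored determines the resolution.

**Storing Information in a DAG** The lower bound comes from a packing that is visible to conditioning sets of a prescribed size.

**Theorem 4.3.** *There are constants $c_1\in(0,1/25]$ and $\kappa_0$ such that the following holds. If $t\le1/100$ and $\kappa=tN\ge\kappa_0$, then there are $\exp\Omega(N^2\log^2\kappa/\kappa)$ DAGs, any two of which satisfy*
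$$\frac1t\int_t^{2t}\Delta_p(\mathcal G,\mathcal H)\,dp\ge c_1 .$$

In these DAGs, $\Theta(N)$ nodes each choose $\Theta(t^{-1}\log\kappa)$ children, and each choice carries $\Theta(\log\kappa)$ bits. A node's choices become visible when none of its children is conditioned on, which has probability $\kappa^{-\Theta(1)}$. A series-parallel network amplifies this effect, but works only in a narrow window of values of $p$.

We therefore build one amplifier for each window and let the conditioning set select among them. This is possible because conditioning both opens colliders and blocks chains.

**Discarding Edges Order by Order** The upper bound comes from the following approximation.

**Theorem 4.4.** *Let $2\le k\le N/2$ be an integer. Every DAG $\mathcal G$ has a subgraph $\mathcal G_k$ with $O(N^2\log k/k)$ edges such that*
$$d^j(\mathcal G,\mathcal G_k)\le k^{-2}\qquad\text{whenever } k\le\min(j,N-2-j)\le2k .$$
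*The same holds for MAGs if $k\ge N^{1/8}$.*

For $k\ge N^{1/8}$ we adapt an argument of Goemans and Vondrák (2006), which gives a bypass for every discarded edge at once. For small $k$, many discarded edges may lack a bypass, and the connecting walk depends on the very set $\mathcal S$ that causes these failures. We show that the walk can be rerouted so that only polynomially many events in $k$ have to hold.

## 5 CONSEQUENCES FOR CAUSAL DISCOVERY

Let $N$, $K$ and $\mu$ be as in Theorem 4.1, with $\varepsilon\le\varepsilon_0/2$.

**Corollary 5.1.** *The least $E$ such that every DAG is within $d^{\le K}$-distance $\varepsilon$ of a DAG with at most $E$ edges is $\Theta(N^2\log\mu/\mu)$.*

The upper bound is attained by subgraphs. The lower bound applies to arbitrary approximating graphs, including MAGs.

**Corollary 5.2.** *Consider methods that query a $d$-separation oracle and, for every DAG, return a graph within $d^{\le K}$-distance $\varepsilon$ with probability at least $2/3$.*

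1. *Every such method needs $\Omega(N^2\log^2\mu/\mu)$ queries in the worst case, even if the queries are adaptive and of arbitrary order.*
2. *There is such a method that uses $O(\varepsilon^{-1}N^2\log^2\mu/\mu)$ non-adaptive queries of order at most $K$.*

At fixed accuracy the two bounds match. For the full metric they give $\Theta(N\log^2N)$ tests, far fewer than one per pair of nodes. The method in part 2 is not computationally efficient.

| Distance | Resolution on DAGs at fixed small precision |
|---|---|
| normalized SHD | $\Theta(N^2)$ |
| symmetrized separation distance, any strategy | $\Theta(N^2)$ |
| s/c-metric up to order $K\ge2$ | $\Theta(N^2\log^2K/K)$ |
| full s/c-metric | $\Theta(N\log^2N)$ |

*Table 1: Resolution of distance measures for causal graphs.*

## 6 CONCLUSION

We have determined how many DAGs the s/c-metric distinguishes at each order and precision. The full metric separates all Markov equivalence classes, but at fixed precision it retains only $\Theta(\log^2N)$ bits per node. When graphs may be dense, this is a reason to report the low-order terms $d^j$ alongside their average.

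The results are worst-case and asymptotic, and the constants in our lower bound are very small. We have not proved the sharp upper bound for MAGs when $\varepsilon K<N^{1/4}$.

---

# Supplementary Materials

## A RELATED WORK

Kocaoglu (2023) characterizes when two DAGs agree on all statements up to a given order, which is the zero set of $d^{\le K}$. Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential lower bounds on the number of tests needed to verify or learn an equivalence class exactly. Shiragur et al. (2024) learn a coarser representation with polynomially many tests. Janzing et al. (2023) treat causal discovery as the prediction of untested statements. The passage from metric entropy to sample size in Corollary 5.2 is due to Benedek and Itai (1991).

Several of our tools come from other areas.

- Amplification by series-parallel networks goes back to Moore and Shannon (1956) and Valiant (1984). Mossel and O'Donnell (2003) use recursive composition to obtain noise-sensitive monotone functions. Lemmas B.1 and B.2 are versions of these ideas.
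- Lemma C.1 adapts the forest-counting argument of Goemans and Vondrák (2006) from random vertex failures to edge marks. Chechik et al. (2012) give related results for network reliability.
- Lemma C.2 follows the sampling of highly connected pieces in Benczúr and Karger (1996).

We prove all of these lemmas in the form needed here.

## B PROOF OF THEOREM 4.3

Throughout this section, $t\le1/100$, $p\in[t,2t]$, and $\kappa=tN$ is sufficiently large. Put
$$g=\lfloor 1/(20t)\rfloor,\qquad\gamma=10^{-6},\qquad\theta=2/(2-\gamma)>1 .$$
Then $1/24\le gp\le1/10$.

### B.1 Networks and amplifiers

In all DAGs below, every node with two or more parents is a sink. Call a sink *passable* if it lies in $\mathcal S$, and any other node *passable* if it does not. A path is then $d$-connecting exactly when its inner nodes are passable.

A *network* is such a DAG with two distinguished sources, its *terminals*. It *conducts* if a path of passable nodes joins the terminals. We compose networks in series or in parallel by identifying terminals. Until the last step of the proof, the terminals of all component networks are treated as always passable. Series and parallel composition then compute AND and OR of independent events.

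We use two elementary networks.

- A *bundle* between two nodes consists of $g$ new common children. It conducts with probability $y_+(p)=1-(1-p)^g\in[1/25,1/10]$.
- A *chain* is a directed path on $\lceil3/t\rceil$ nodes whose two ends are joined to the two terminals by bundles. It conducts with probability $y_-(p)=(1-p)^{\lceil3/t\rceil}y_+(p)^2\in[\gamma,1/100]$.

Both have $O(1/t)$ nodes. Concavity gives $y_+'/y_+\le1/p$, so $y_-'/y_-\le-1/t$. Also $y_+'\ge0.9g$. Hence, on $[t,2t]$,
$$y_+'\ge\gamma/t,\qquad y_-'\le-\gamma/t. \tag{1}$$

For $x_0\in[\gamma,1-\gamma]$, the *amplifier of depth $\ell$ tuned to $x_0$* is the following complete binary formula on $2^\ell$ inputs. If $x_i\ge1/2$, all gates at level $i+1$ are AND gates and $x_{i+1}=x_i^2$. Otherwise they are OR gates and $x_{i+1}=1-(1-x_i)^2$. All $x_i$ lie in $[\gamma,1-\gamma]$. Let $\Phi(x)$ be the mean of the output for independent inputs of mean $x$, so that $\Phi(x_0)=x_\ell$.

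**Lemma B.1.** *There is a constant $c_0>0$ with the following properties.*

1. *If $x\ge x_0+\theta^{-\ell}$, then $\Phi(x)\ge x_\ell+c_0$.*
2. *Let $(f_j,f_j')$, $j\le2^\ell$, be independent pairs of bits whose means are all within $2^{-\ell-3}$ of $x_0$. Suppose that $\mathbb P(f_j=1,f_j'=0)\ge\theta^{-\ell}\rho_j$ with $\rho_j\in[0,1]$. Then the outputs $F,F'$ on the two inputs satisfy $\mathbb P(F=1,F'=0)\ge c_0\,2^{-\ell}\sum_j\rho_j$.*

*Proof.* Put $u_i=\max(x_i,1-x_i)$ and $v_i=x_i(1-x_i)$. Then $v_{i+1}=v_iu_i(1+u_i)$, so
$$\prod_{j=i}^{\ell-1}2u_j=\frac{v_\ell}{v_i}\prod_{j=i}^{\ell-1}\frac2{1+u_j}\ge\gamma\,\theta^{\ell-i}.$$
Define $e_i$ by $e_\ell=2c_0$ and $e_{i+1}=2u_ie_i$. Then $e_i\le(2c_0/\gamma)\theta^{i-\ell}$. For a small enough absolute $c_0$, we get $e_0\le\theta^{-\ell}$ and $\sum_{i<\ell}e_i\le1/8$. Consequently
$$b_i=\prod_{j<i}\big(1-2^{j-\ell-2}-2e_j\big)\ge\tfrac12\qquad(i\le\ell).$$

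For part 2, we show by induction that a gate at level $i$ takes the pair of values $(1,0)$ with probability at least $e_ib_i\bar\rho$. Here $\bar\rho$ is the average of the $\rho_j$ below the gate. The case $i=0$ follows from the hypothesis.

Consider a gate at level $i+1$. Let $a_1,a_2$ be the probabilities of $(1,0)$ at its two inputs, and let $\alpha_1,\alpha_2\le e_i$ be their inductive lower bounds. The probability of $(1,0)$ at the gate is
$$z_1z_2-(z_1-a_1)(z_2-a_2).$$
For an AND gate, $z_r$ is the probability that the unprimed input $r$ equals $1$. For an OR gate, it is the probability that the primed input $r$ equals $0$.

An error in the means at most doubles from one level to the next, so $z_r\ge u_i-2^{i-\ell-3}$. Since $\alpha_r\le a_r\le z_r$, the probability above is at least
$$z_2\alpha_1+z_1\alpha_2-\alpha_1\alpha_2\ \ge\ (u_i-2^{i-\ell-3}-e_i)(\alpha_1+\alpha_2)\ \ge\ e_{i+1}b_{i+1}\bar\rho .$$
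The last step uses $u_i\ge1/2$. As $e_\ell b_\ell\ge c_0$, part 2 follows.

For part 1, a mean of $x_i+\alpha$ at level $i$ gives a mean of at least $x_{i+1}+(2u_i-\alpha)\alpha$ at the next level. By monotonicity, the same induction shows that the mean at level $i$ is at least $x_i+e_ib_i$. ∎

**Lemma B.2.** *There is a constant $C_1$ such that the following holds. Let $0<w\le1/4$, and let $p_1$ and $p_2=p_1+wt/3$ lie in $[t,2t]$. Some series-parallel network of at most $w^{-C_1}$ bundles conducts with probability at most $w/10$ for $p\in[t,p_1]$ and at least $1-w/10$ for $p\in[p_2,2t]$. The same holds for chains with the two intervals exchanged.*

We call these networks an *on-switch* and an *off-switch*.

*Proof.* Apply to bundles the amplifier tuned to $y_+(p_1)$, with the least depth $\ell'$ such that $\theta^{-\ell'}\le\gamma w/3$. By (1) and Lemma B.1, there is $x\in[\gamma,1-\gamma]$ such that the result conducts with probability at most $x$ on $[t,p_1]$ and at least $x+c_0$ on $[p_2,2t]$.

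Put $\eta=w/10$. Choose $z=O(\log(1/w))$ such that $x^z\le\eta$ and $\frac\eta2(1+c_0)^z\ge\ln(1/\eta)$. Place $z$ copies in series, and then $\lfloor\eta/x^z\rfloor$ copies of this series in parallel. The two probabilities become at most $\eta$ and at least $1-\exp(-\frac\eta2(1+c_0)^z)\ge1-\eta$.

The number of bundles is at most $2^{\ell'}z\gamma^{-z}\le w^{-C_1}$. For chains, tune the amplifier to $y_-(p_2)$ instead. ∎

### B.2 Memory cells

Let $\beta=\min\{1/10,\,1/(4C_1+4)\}$, and put
$$\ell=\lfloor\beta\log_2\kappa\rfloor,\qquad w=4^{-\ell},\qquad D=\Big\lfloor\frac{\ell\ln\theta}{6t}\Big\rfloor .$$
Let $m$ be the largest power of two with $7\cdot8^\ell m^2g\le N/4$. Put $n=m^2g$ and $q=\lfloor\sqrt m\rfloor$. For large $\kappa$,
$$\kappa^{1/3}\le m\le\kappa^{1/2},\qquad 8^\ell n\ge N/112,\qquad Dq\le mg,\qquad\theta^{-\ell/2}\le(1-p)^D\le\tfrac12. \tag{2}$$

**Lemma B.3.** *Let $I=[p_*,p_*+wt]\subset[t,2t]$. There are a number $x_0\in[\gamma,1-\gamma]$ and networks $M_\omega$, indexed by $\omega\in\{1,\dots,q\}^{nD}$, on a common set of at most $7n$ non-terminal nodes, such that for all $p\in I$:*

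1. *each $M_\omega$ conducts with probability within $2^{-\ell-3}$ of $x_0$;*
2. *with probability at least $\theta^{-\ell}\rho(\omega,\omega')$, the network $M_\omega$ conducts and $M_{\omega'}$ does not.*

We call these networks *cells*.

*Proof.* **Construction.** Call the terminals $A$ and $B$. Take a forest of complete binary trees of depth $h$ with $m^2$ leaves in total. Its nodes are sources, and each tree edge is realized as a bundle. Join each root to $B$ by a bundle.

Give each leaf $g$ further sources, called *readers*. Each reader is joined to its leaf by one private common child. A reader is *live* if it is passable and is joined to $B$ by passable nodes of its own tree.

Put $s=(1-p)y_+(p)\in[1/30,1/10]$. The number $Z$ of live readers has mean
$$\lambda(p)=n\,s^{h+1}p(1-p).$$
Choose the least $h$ with $\lambda(p_*)\le1/4$. Then $\lambda(p_*)\ge1/120$ and $10^h\le m^2$. In particular $2^h$ divides $m^2$, so the forest exists, and $h=O(\log\kappa)$.

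Next add $m$ *shelves*. Each consists of $D$ rows of $q$ sinks, all of which are children of $A$. Number the $n$ readers so that those below any tree node are consecutive, and assign reader $i$ to shelf $i\bmod m$. Each reader receives one child in each row of its shelf. The word $\omega$ lists these choices.

There are at most $2m^2+2n+2n+mDq\le7n$ non-terminal nodes. A passable path from $B$ to $A$ reaches its first shelf node from a live reader. Hence $M_\omega$ conducts exactly when some live reader has a shelf child in $\mathcal S$.

**Pairs of live readers.** Condition on a reader $v$ being live. At most $2^ig$ readers have their lowest common tree node with $v$ at height $i$ above the leaves. Each of them is live with conditional probability at most $s^ip$. Other trees are independent of $v$. The expected number of other live readers is therefore at most
$$gp\sum_{i\ge0}(2s)^i+\lambda\le\tfrac18+\lambda. \tag{3}$$
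In any interval of $z$ readers containing $v$, at most $z/m$ others share the shelf of $v$. So the expected number of other live readers on that shelf is at most $(\frac18+\lambda)/m$.

**Proof of part 1.** Write $\delta=(1-p)^D$, and let $x_0$ be the value of $\mathbb E[1-\delta^Z]$ at $p=p_*$. By (3), $\mathbb P(Z=1)\ge\lambda/2$ at $p_*$, so $1/480\le x_0\le1/4$.

When the live readers use distinct shelves, the conditional probability of conducting is exactly $1-\delta^Z$. Two live readers share a shelf with probability at most $1/m$. Thus at $p_*$ every $M_\omega$ conducts with probability within $1/m$ of $x_0$.

For $p\in I$, couple the conditioning sets at $p_*$ and $p$ monotonically. Given either set, each node has a different status in the other with probability at most $w$. Both conduction and the liveness of a given reader are witnessed by at most $2h+5$ passable nodes. For each of these events, the probability at either parameter is thus at least $1-(2h+5)w$ times the probability at the other.

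For large $\kappa$ we have $1/m+(2h+5)w\le2^{-\ell-3}$, which proves part 1. We also obtain $1/130\le\lambda(p)\le3/8$ on $I$.

**Proof of part 2.** By (3), each reader $v$ is the only live reader with probability at least $\lambda/(2n)$. This event is independent of the shelves.

Suppose that $\omega$ and $\omega'$ differ in $D_v$ of the choices of $v$. The probability that $\mathcal S$ misses the shelf children of $v$ under $\omega'$ but meets those under $\omega$ is
$$\delta\big(1-(1-p)^{D_v}\big)\ge\delta(1-\delta)D_v/D,$$
by concavity. Summing over $v$ and using (2) gives the lower bound
$$\tfrac14\lambda\delta\,\rho(\omega,\omega')\ge\tfrac1{520}\theta^{-\ell/2}\rho(\omega,\omega')\ge\theta^{-\ell}\rho(\omega,\omega').\qquad∎$$

### B.3 Assembling the DAGs

*Proof of Theorem 4.3.* Divide $[t,2t]$ into $4^\ell$ windows of length $wt$. For each window, form a *branch* from three networks in series:

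- an on-switch with its transition in the first third of the window;
- an off-switch with its transition in the last third;
- $2^\ell$ cells for this window, combined by the amplifier of depth $\ell$ tuned to their $x_0$.

Place all branches in parallel. The resulting network is indexed by a word $\omega$ of length $\Lambda=8^\ell nD$.

Let $p$ lie in the middle third of window $i$. With probability at least $1-(4^\ell+1)w/10\ge1/2$, both switches of branch $i$ conduct and every other branch is cut by a switch. This event is independent of the cells. By Lemmas B.1 and B.3, the networks for $\omega$ and $\omega'$ then disagree with probability at least $c_0\rho_i/2$, where $\rho_i$ is the relative distance of the two words on branch $i$.

We now remove the convention on terminals. The network has $O(\sqrt\kappa)$ cells and elementary switch components, and hence $O(\sqrt\kappa)$ terminals. Replace each terminal by $\lceil\log_2\kappa\rceil$ ordinary sources with the same children. With probability at least $1/2$, independently of all other nodes, each such group contains a passable source. The network then behaves as before.

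The cells use at most $N/4$ nodes. Switches and terminals use $O(\sqrt\kappa/t+\sqrt\kappa\log\kappa)\le N/4$ nodes. Split the remaining nodes evenly into two sets of sinks. Make one set children of all sources in the first outer terminal group, and the other set children of all sources in the second. Call the resulting DAG $\mathcal G_\omega$.

At least a tenth of all pairs $X,Y$ have one node in each set. When all terminal groups contain a passable source, such a pair is connected exactly when the network conducts. Hence $\Delta_p\ge c_0\rho_i/40$ on the middle third of window $i$, and
$$\frac1t\int_t^{2t}\Delta_p(\mathcal G_\omega,\mathcal G_{\omega'})\,dp\ge\frac{c_0}{120}\,\rho(\omega,\omega').$$

At most $2^\Lambda q^{\Lambda/2}$ words lie within relative distance $1/2$ of a given word. A greedy choice therefore gives at least $(\sqrt q/2)^\Lambda$ words at pairwise relative distance at least $1/2$. By (2), $\Lambda=\Omega(Nt^{-1}\log\kappa)$ and $\log q=\Omega(\log\kappa)$. Since $t^{-1}=N/\kappa$, the theorem follows with $c_1=c_0/240$. ∎

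## C PROOF OF THEOREM 4.4

### C.1 Two lemmas

A *bypass* for an edge $e$ between $u$ and $v$ is an open walk from $u$ to $v$ whose end marks are those of $e$. Replacing an edge of an open walk by a bypass leaves the walk open.

**Lemma C.1.** *Let $0<t\le1/2$, and let $L\ge3$ be an integer. Every graph has a subgraph $\mathcal G'$ with at most $16NL/t$ edges and the following property. Let $e$ be a discarded edge with ends $u,v$, and let $Z$ be a set of at most three nodes. Let $\mathcal S$ contain each node outside $Z\cup\{u,v\}$ independently with probability $p\in[t,1-t]$. Then, with probability at least $1-2^{-L}$, the graph $\mathcal G'$ contains a bypass for $e$ with no inner node in $Z\cup\{u,v\}$.*

*Proof.* Put $r=t/L\le1/6$. Independently give each node a uniformly random type, tail or arrowhead, and make it *active* with probability $r$. A *typed bypass* for $e$ is a path from $u$ to $v$ with the end marks of $e$, on which each inner node is active and both of its marks equal its type. Its existence does not depend on the types or activity of $u$ and $v$.

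Scan the edges in any order. Keep $e$ if, with probability at least $1/4$, the edges kept so far contain no typed bypass for it.

Call a kept edge *new* if its ends are active, their types equal its marks, and the earlier kept edges contain no typed bypass for it. New edges form a forest on the active nodes, since the last edge of a cycle would have a typed bypass. Each kept edge is new with probability at least $r^2/16$, and the expected number of active nodes is $rN$. Hence at most $16N/r$ edges are kept.

Now let $e$ be discarded. All nodes of $Z$ are inactive with probability at least $(5/6)^3>1/2$. Conditionally on this, a typed bypass is missing with probability less than $1/2$. Fix a choice of types for which this remains true.

The union of $L$ independent activations of the nodes outside $Z$ then fails with probability at most $2^{-L}$. It activates each node independently with probability at most $t$.

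Finally, declare a node outside $Z\cup\{u,v\}$ active if it has type arrowhead and lies in $\mathcal S$, or has type tail and does not. These events are independent and have probability at least $t$. By monotonicity, a typed bypass exists with probability at least $1-2^{-L}$. It is open given $\mathcal S$. ∎

Two members of an indexed family of sets are *linked* by $\mathcal S$ if they are joined by a sequence of members in which consecutive sets share an element of $\mathcal S$.

**Lemma C.2.** *Let $k\ge2$ and $L\ge1$ be integers, and put $t=k/N$ and $D_0=\lceil8L/t\rceil$. Consider an indexed family of subsets of $\mathcal V$, each of size at least $D_0$. Let $\mathcal S$ contain each element of their union independently with probability at least $t$. Then one can fix fewer than $k$ members, called centres, and assign a centre to every member, so that each member is linked to its centre with probability at least $1-k2^{-L}$.*

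*Proof.* It suffices to show that among any $k$ members, some two are linked with probability at least $1-k2^{-L}$. A maximal subfamily without such a pair then serves as the set of centres.

Shrink the $k$ sets to size exactly $D_0$, and write $C(J)$ for the union of a subfamily $J$. The inequality
$$|C(J)|<(|J|+1)D_0/2$$
holds for all $k$ sets together, since $kD_0/2>N$. It fails for single sets. Let $J$ be a minimal nonempty subfamily satisfying it. For every partition of $J$ into nonempty parts $J_1,J_2$,
$$|C(J_1)\cap C(J_2)|=|C(J_1)|+|C(J_2)|-|C(J)|>D_0/2 .$$

The set $\mathcal S$ stochastically dominates the union of $2L$ independent samples of rate $t/(2L)$. Expose these one at a time. Suppose that $J$ currently has $z\ge2$ classes of linked members. Each class fails to merge in the next round with probability at most $e^{-2}<1/7$.

If $z_0$ classes fail to merge, the new number of classes is $z'\le(z+z_0)/2$. Hence $\mathbb E[z'-1]\le\frac47(z-1)$. After $2L$ rounds, more than one class remains with probability at most $k(4/7)^{2L}\le k2^{-L}$. ∎

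### C.2 The three ranges of orders

*Proof of Theorem 4.4.* For bounded $k$, take $\mathcal G_k=\mathcal G$. So assume that $k$ is large, and put $t=k/N$ and $L=\lceil19\log_2k\rceil$.

Fix $X$, $Y$ and an admissible order $j$, and let $p=j/(N-2)\in[t,1-t]$. Under $\mathbb P_p$, the size of $\mathcal S$ has mean and mode $j$ and variance at most $2k$. Chebyshev's inequality gives $\mathbb P_p(|\mathcal S|=j)=\Omega(k^{-1/2})$.

A subgraph can only lose connections. It therefore suffices to find a subgraph $\mathcal G'$ of the required size with
$$\mathbb P_p\big(|\mathcal S|=j,\ \iota_{\mathcal G}=1,\ \iota_{\mathcal G'}=0\big)\le k^{-3}. \tag{4}$$
In each case below, $\mathcal G'$ does not depend on $X$, $Y$ or $j$. For $k<N^{1/8}$, we let $\mathcal G_k$ be the union of the subgraphs from Cases 2 and 3.

**Case 1: $k\ge N^{1/8}$.** Take $\mathcal G'$ from Lemma C.1 and use $Z=\{X,Y\}$. All discarded edges have bypasses, except with probability $N^22^{-L}\le k^{-3}$. This case also applies to MAGs.

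**Case 2: $k<N^{1/8}$ and $N-2-j\le2k$.** Again take $\mathcal G'$ from Lemma C.1. An open walk from $X$ to $Y$ in a DAG consists of single edges between nodes outside $\mathcal S$, and of pieces $a\to c\leftarrow b$ with $a,b\notin\mathcal S$ and $c\in\mathcal S$. Here $a=b$ is allowed.

Whenever $a$ and $b$ have a common child outside $\{X,Y\}$, fix one such child $c_{ab}=c_{ba}$. Call an ordered pair $a,b\notin\mathcal S$ *bad* if one of the following holds:

- $a\to b$ is a discarded edge without a bypass;
- $c_{ab}$ exists and lies outside $\mathcal S$;
- $a\to c_{ab}$ is a discarded edge without a bypass.

If no pair is bad, we can replace each collider $c$ by $c_{ab}$ and each discarded edge by a bypass. This gives an open walk in $\mathcal G'$.

Condition on $a,b\notin\mathcal S$, and apply Lemma C.1 with $Z=\{X,Y,b\}$. The pair is bad with probability at most $2\cdot2^{-L}+(1-p)=O(k^{-7})$. Since $\mathbb E|\mathcal V\setminus\mathcal S|^2=O(k^2)$, inequality (4) follows.

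**Case 3: $k<N^{1/8}$ and $j\le2k$.**

*The subgraph.* Put $D_0=\lceil8L/t\rceil$ and $D_1=2D_0+8$. Call a node *heavy* if it has more than $D_1$ children. Keep all edges out of the other nodes. For each heavy node $u$, fix a set $C(u)$ of $D_1$ children and keep the edges to them. Write $C(T)=\bigcup_{u\in T}C(u)$.

For each node $v$, build disjoint sets $T_1(v),\dots,T_{2k+1}(v)$ of heavy parents, one after another. To build $T_i(v)$, repeatedly add an unused heavy parent $u$ with $|C(u)\setminus C(T_i(v))|\ge D_1/2$, until none is left. Each set has at most $2N/D_1\le k$ members. Keep all edges from these sets to $v$.

The number of kept edges is at most $ND_1+N(2k+1)k=O(N^2\log k/k)$. If $u\to v$ is discarded, then $u$ is heavy and
$$|C(u)\cap C(T_i(v))|>D_0+4\qquad\text{for all } i. \tag{5}$$
Suppose that $\mathcal S$ meets all the sets in (5) and that $|\mathcal S|\le2k$. Some $T_i(v)$ is disjoint from $\mathcal S$. We obtain a bypass $u\to c\leftarrow u'\to v$ with $c\in\mathcal S$ and $u'\in T_i(v)$.

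*Segments.* A *segment* from $a$ to $b$ is a collider-free path in $\mathcal G$ with an arrowhead at each endpoint that is not in $\{X,Y\}$. It is *clear* if its inner nodes avoid $\mathcal S$. A shortest open walk from $X$ to $Y$ splits at its colliders into clear segments with endpoints in $\mathcal S\cup\{X,Y\}$.

For each pair $a,b$, order the segments from $a$ to $b$ by length, with ties broken in a fixed way. For a segment $\tau$, let $A_\tau$ be the event that its endpoints lie in $\mathcal S\cup\{X,Y\}$ and that $\tau$ is the first clear segment between them. Then
$$\sum_\tau\mathbb P_p(A_\tau)\le\mathbb E(|\mathcal S|+2)^2=O(k^2). \tag{6}$$

Fix $\tau$ with $\mathbb P_p(A_\tau)>0$, and let $Q$ be the set of nodes outside $\tau$ and $\{X,Y\}$. Call $u$ a *tail of $\tau$* if some edge of $\tau$ points out of $u$. On $A_\tau$, all tails of $\tau$ lie outside $\mathcal S$.

We claim that the only children of a tail $u$ on $\tau$ are its neighbours on $\tau$. Otherwise, replace the subpath between $u$ and another child $v$ by the edge $u\to v$. This could create a collider only at $v$. But then the removed subpath would be directed from $v$ to $u$, contradicting acyclicity. So we obtain a shorter segment that is clear whenever $\tau$ is, contradicting $\mathbb P_p(A_\tau)>0$.

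Consequently, for a heavy tail $u$, all but at most four elements of $C(u)$ lie in $Q$.

*Rerouting a segment.* Apply Lemma C.2 to the sets $C(u)\cap Q$, where $u$ ranges over the heavy tails of $\tau$. This assigns fewer than $k$ centres, without reference to the realized $\mathcal S$.

Define a route as follows. Follow $\tau$ to the first heavy tail, and jump to the last heavy tail with the same centre. Follow $\tau$ from there to the next heavy tail, jump again, and continue to the end of $\tau$.

The route makes fewer than $k$ jumps and traverses at most $k$ stretches of $\tau$. No stretch has a heavy tail in its interior, so each contains at most two discarded edges.

Let $B_\tau$ be the event that one of the following occurs:

- an end of a jump is not linked to its centre;
- for a discarded edge on the route, $\mathcal S\cap Q$ misses one of the sets in (5).

This is a decreasing event of $\mathcal S\cap Q$. By Lemma C.2 and (5),
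$$\mathbb P_p(B_\tau)\le2k^22^{-L}+2k(2k+1)(1-p)^{D_0}=O(k^{-17}).$$

Suppose that $A_\tau$ holds, $B_\tau$ does not, and $|\mathcal S|\le2k$. Each jump is then realized in $\mathcal G'$ by a walk $u\to c\leftarrow u'\to c'\leftarrow\cdots$ that alternates between tails of $\tau$ and nodes of $\mathcal S$. Each discarded edge on the route has a bypass. Hence $\mathcal G'$ contains an open walk between the endpoints of $\tau$, with an arrowhead at each endpoint in $\mathcal S$.

Such walks can be concatenated at colliders. The event in (4) is therefore contained in $\bigcup_\tau(A_\tau\cap B_\tau)$.

*The dependence on $\mathcal S$.* Harris's inequality (Harris, 1960) states that, under a product measure, an increasing event and a decreasing event are negatively correlated. The event $A_\tau$ prescribes $\mathcal S$ on the nodes of $\tau$. Given this, it requires only that all earlier segments be blocked, which is an increasing event of $\mathcal S\cap Q$. Thus
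$$\mathbb P_p(A_\tau\cap B_\tau)\le\mathbb P_p(A_\tau)\,\mathbb P_p(B_\tau).$$
By (6), the sum over $\tau$ is $O(k^{-15})$. This proves (4). ∎

## D PROOFS OF THEOREM 4.1 AND ITS COROLLARIES

For $1\le E\le N^2$, the logarithm of the number of graphs with at most $E$ edges is at most
$$E\ln(3eN^2/E). \tag{7}$$

*Proof of Theorem 4.1.* **Upper bound.** Put $k=\lfloor\varepsilon(K+1)/8\rfloor$. If $k<2$, then $\mu$ is bounded and counting all graphs suffices. Otherwise $k=\Theta(\mu)$.

Let $\mathcal G'$ be the union of the subgraphs $\mathcal G_k,\mathcal G_{2k},\mathcal G_{4k},\dots$ from Theorem 4.4. Summing over these scales shows that $\mathcal G'$ has $O(N^2\log k/k)$ edges. At most $2k$ orders satisfy $\min(j,N-2-j)<k$, and restoring edges of $\mathcal G$ cannot increase any $d^j$. Therefore
$$\sum_{j=0}^{N-2}d^j(\mathcal G,\mathcal G')\le2k+\sum_{i\ge0}\frac{2(2^ik+1)}{(2^ik)^2}\le4k .$$
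Thus $d^{\le K}(\mathcal G,\mathcal G')\le\varepsilon/2$. Graphs at distance greater than $\varepsilon$ cannot have the same $\mathcal G'$, so (7) gives $R_K(\varepsilon)=O(N^2\log^2k/k)$.

If $\varepsilon K\ge N^{1/4}$ and $N$ is large, then $k\ge N^{1/8}$, and the argument applies to MAGs.

**Lower bound.** Every DAG is a MAG, so it suffices to treat DAGs. We have $\Delta_p=\sum_j\mathbb P_p(|\mathcal S|=j)\,d^j$ and $\int_0^1\mathbb P_p(|\mathcal S|=j)\,dp=1/(N-1)$. Bounding the orders above $K$ by Markov's inequality gives, for $\kappa=tN$,
$$\frac1t\int_t^{2t}\Delta_p\,dp\le\frac{K+1}{t(N-1)}\,d^{\le K}+\frac{2\kappa}{K+1}. \tag{8}$$

Put $A=5/c_1$ and $\varepsilon_1=c_1/(4A)$. Assume that $\varepsilon\le\varepsilon_1$, and take $\kappa=A\varepsilon(K+1)$. Then $t\le c_1/4\le1/100$, and the last term in (8) is at most $c_1/2$.

If $\kappa\ge\kappa_0$, then any two DAGs from Theorem 4.3 satisfy
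$$d^{\le K}\ge\frac{c_1\kappa}{4(K+1)}>\varepsilon .$$
Since $\kappa=\Theta(\mu)$, this is the required bound.

If $\kappa<\kappa_0$, then $\mu$ is bounded and we must show $R_K(\varepsilon)=\Omega(N^2)$. When $A\varepsilon_1(K+1)\ge\kappa_0$, increase $\varepsilon$ until $\kappa=\kappa_0$ and use the previous case. Otherwise $K$ is bounded by an absolute constant. The DAGs of Example 1 then have pairwise distance at least $1/(8(K+1))$, which exceeds $\varepsilon_0$ once $\varepsilon_0$ is small enough. ∎

*Proof of Corollary 5.1.* The subgraph $\mathcal G'$ above gives the upper bound, with $\mathcal G'=\mathcal G$ when $\mu$ is bounded.

For the lower bound, DAGs at distance greater than $2\varepsilon$ need different approximating graphs. Put $y=E/N^2$. Theorem 4.1 and (7) give $y\ln(3e/y)=\Omega(\log^2\mu/\mu)$. The left side is increasing in $y$, and it is too small at $y=c\log\mu/\mu$ for a small constant $c$. Hence $y=\Omega(\log\mu/\mu)$. ∎

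*Proof of Corollary 5.2.* For part 1, draw the true DAG uniformly from a largest family with pairwise distances above $2\varepsilon$. For each choice of its internal randomness, a method with $T$ queries has at most $2^T$ outputs. Each output is within $\varepsilon$ of at most one member of the family. Hence $2^T\ge\frac23\exp R_K(2\varepsilon)$.

For part 2, take a maximal family of DAGs with pairwise distances above $\varepsilon/4$. Some member is within $\varepsilon/4$ of the true DAG. Query $T$ independent statements, each obtained by drawing a uniform order in $\{0,\dots,K\}$ and then a uniform statement of that order. Return a member with the fewest disagreements.

Let $T$ be a large constant times $(R_K(\varepsilon/4)+1)/\varepsilon$. By Chernoff's bound and a union bound, the following holds with probability at least $2/3$: the nearby member has fewer than $\varepsilon T/2$ disagreements, and every member at distance greater than $\varepsilon$ has more. Both parts now follow from Theorem 4.1. ∎
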